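\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Rf}{\mathsf{R}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{setting}[definition]{Setting}
\newtheorem*{theorem*}{Theorem}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On path integration in an SDE system modelling grid cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
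Grid cell networks are believed to track an animal's position by translating a pattern of activity. We prove this for the reflected SDE model of Carrillo, Holden and Solem with spatially correlated noise, for small velocities and data near a stable even pattern. In the mean field limit the pattern integrates the velocity with an explicit gain, up to a drift cubic in the speed. The finite network, with column size at most polynomial in the number of columns, follows the mean field solution up to a random translation. On the time scale of the effective number of independent neurons, this translation converges to a driftless Brownian motion with explicit covariance. For the threshold-linear model with a resonant triad of critical modes, near onset and with a small connectivity shift, we construct stable hexagonal patterns to which these results apply. For a range of noise strengths they coexist with a linearly stable homogeneous state.
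\end{abstract}

\section{Introduction}

A grid cell fires when an animal passes near the vertices of a triangular lattice covering its environment \cite{Hafting}. The attractor models \cite{BF09,Couey} explain this in two steps. Recurrent inhibition creates a hexagonal pattern of activity on the cortex, and a weak input carrying the animal's velocity translates the pattern. If the displacement of the pattern is an invertible linear function of the displacement of the animal, the network performs \emph{path integration}, and each cell reproduces the cortical pattern in physical space. The basic question about noise is whether this mechanism survives it, and for how long.

Carrillo, Holden and Solem \cite{CHS} introduced the following noisy version of the network. The cortex is a torus $Q=\R^2/\Lambda$, with $N$ columns at the points $x_i$ of the grid $Q_N=(N^{-1/2}\Lambda)/\Lambda$, where $N$ is a perfect square. Each column contains $M$ neurons for each direction $\beta\in\{(\pm1,0),(0,\pm1)\}$. Their activity levels $u_{ik}^\beta\geq0$ solve
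\begin{equation}\label{sde}
du_{ik}^\beta=\Big(\Phi\big(h[f_{MN}(t)](x_i)+v(t)\cdot\beta\big)-u_{ik}^\beta\Big)dt+\sqrt{2\sigma}\,dW_{ik}^\beta+d\ell_{ik}^\beta ,
\end{equation}
where the reflection term $\ell_{ik}^\beta$ is nondecreasing and grows only when $u_{ik}^\beta=0$, and
\[
f_{MN}^\beta=\frac1{MN}\sum_{i,k}\delta_{(x_i,u_{ik}^\beta)},\qquad
h[f](x)=B+\frac14\sum_\beta\int_{Q\times\R_+}J(x-y-z\beta)\,s\,f^\beta(dy,ds).
\]
Here $J$ is the connectivity, $z$ is the length of its shift in the preferred direction, $B$ is a constant input and $v(t)\in\R^2$ is the velocity of the animal. As in \cite{CCS,Clini}, the noise may be correlated across columns:
\begin{equation}\label{noise}
\langle W_{ik}^\beta,W_{jl}^\gamma\rangle_t=\delta_{kl}\,\delta_{\beta\gamma}\,R(x_i-x_j)\,t .
\end{equation}
The mean field limit, derived by Carrillo, Clini and Solem \cite{CCS}, is the Fokker--Planck system
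\begin{equation}\label{pde}
\partial_tf^\beta=\sigma\partial_s^2f^\beta-\partial_s\Big(\big(\Phi(h[f]+v\cdot\beta)-s\big)f^\beta\Big)
\end{equation}
with no flux at $s=0$. It does not depend on $R$.

The simulations of \eqref{pde} in \cite{CHS} show hexagonal patterns which move with the animal, and they indicate hysteresis in the noise strength $\sigma$. Rigorous work has concentrated on the homogeneous state; see the review \cite{CR}. Its linear stability is analyzed in \cite{CHS}. The branches bifurcating from it are constructed in \cite{CRS1}, where the discontinuous transition is left open and time-dependent inputs are not treated. The nonlinear stability theorem of \cite{CRS2} requires either a smallness condition or a homogeneous state. For a class of particle systems generalizing \eqref{sde}, Clini \cite{Clini} proved a central limit theorem for $\sqrt M(f_{MN}-f)$. It holds on bounded time intervals, at a fixed correlation radius $\epsilon$ and for $M$ small compared with a power of $N$, and it shows that $R$ enters through the joint law of two neurons.

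On bounded time intervals the finite size of the network causes no macroscopic error in position. We work on the time scale where this error appears, which is
\begin{equation}\label{K}
K:=\frac{MN}{\sum_{y\in Q_N}R(y)} .
\end{equation}
For the noise of \cite{Clini} we have $K\asymp M\min\{N,\epsilon^{-2}\}$. A \emph{stable pattern} is an even, genuinely two-dimensional stationary state for which an explicit self-adjoint operator on $L^2(Q)$ satisfies a spectral condition (Definition \ref{def:pattern}).

\begin{theorem*}[Theorems \ref{thm:pde}, \ref{thm:main} and \ref{thm:hex} below]
Let $J$ be smooth and even, and let $\Phi$ be Lipschitz and nondecreasing. Set $\bar v=\|v\|_\infty$.
\begin{itemize}
\item[(i)] A stable pattern is nonlinearly stable for \eqref{pde}, up to translations. If the solution starts from the pattern and $\bar v$ is small, the displacement of the pattern at time $t$ is $G\int_0^tv\,dr+O(\bar v+\bar v^3t)$, with $G$ given by \eqref{gain}.
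\item[(ii)] Let $N,K\to\infty$ with $M$ at most polynomial in $N$, and let $\bar v\to0$ at any rate. Assume that the initial data converge to a stable pattern with bounded moments, and that the correlation profile converges (Setting \ref{setting}). Then, up to times of order $K$, the measure $f_{MN}(t)$ is uniformly close to the translate of $f(t)$ by a vector $\vartheta(t)$. The process $\vartheta(K\,\cdot)$ converges in law to a driftless Brownian motion with covariance \eqref{Sigma}.
\item[(iii)] Let $\Phi(h)=h^+$, $B>0$ and $J=wJ_1$, where $J_1$ has nonpositive mean and its Fourier coefficients attain their maximum $1$ exactly on a resonant triad and its opposite. Let $w-1>0$ be small, and then $z>0$ small. For $\sigma$ in an interval there is a stable hexagonal pattern with invertible $G$. On the upper part of this interval the homogeneous state is linearly stable too.
\end{itemize}
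\end{theorem*}

In particular, if $K\bar v^3\to0$, the position of the pattern in the finite network is
\[
\theta(Kt)=\theta_0+G\int_0^{Kt}v\,dr+\vartheta(Kt)+o(1),
\]
with $\vartheta(K\,\cdot)$ asymptotically Brownian. When $G$ is invertible, the network can therefore follow a path of any length $o(K^{2/3})$, travelled at a suitable speed, with an error of order one. We do not claim that the exponent $2/3$ is optimal.

\begin{remark}
Diffusion along a continuous attractor was simulated in \cite{BF09} and computed formally, for other models, in \cite{BF12,KE}. For formal computations of a velocity gain see \cite{PK} and the references therein. The closest rigorous results concern plane rotators \cite{BGP}, mean field limit cycles \cite{LP} and Hawkes processes on the circle with a cosine kernel \cite{AN}. Confinement near an isolated stable equilibrium for exponentially long times is proved in \cite{CC}. These systems are autonomous and have independent noises. In \eqref{sde} the pattern is driven along an arbitrary slow path, over a distance which may diverge. Moreover the neurons are reflected, and their correlation may range from the scale of the cortex down to that of a single column. The case $M=1$ is allowed.
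\end{remark}

\bigskip\noindent
\emph{\textbf{Overview of the methods.}}

We describe the neurons by their tail distribution functions. This replaces the nonlinear no-flux condition with a fixed Dirichlet condition, so that \eqref{sde} and \eqref{pde} become the same semilinear equation with different additive forcing. As in \cite{Cormier}, eigenvalues of the linearization are located through the Laplace transform of a linear response function. For a reflected neuron this function is completely monotone. This excludes oscillatory instabilities and gives a self-adjoint stability criterion, although no gradient structure is known for \eqref{pde}. The adjoint neutral modes are explicit.

For long times we use the time discretization of \cite{BGP} and an asymptotic phase, as in \cite{GPS,LP,AN}. Here the phase is taken relative to the driven solution of \eqref{pde}, which removes every condition linking $\bar v$ to $K$ in (ii). The symmetry $(x,\beta,v)\mapsto(-x,-\beta,-v)$ cancels both the It\^o drift and the term quadratic in $v$. The covariance is identified by a coupling, and it involves the stationary version of the two-point law of \cite{Clini}.

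In (iii) the pattern lies in the linear range of $\Phi$, so the only nonlinearity comes from the reflection. After rescaling it becomes an exponential, and we determine the stability of the resulting six-dimensional problem at finite amplitude. The role of resonant triads in neural fields is classical \cite{EC}. That a positivity constraint favours hexagons was observed for a learning model in \cite{Dordek}.

\bigskip\noindent
\emph{\textbf{Structure of the work.}}

Section \ref{sec:prelim} contains the hypotheses, the function spaces and three auxiliary lemmas. The main results are stated in Section \ref{sec:main}, and the proofs are given in Section \ref{sec:proofs}.

\section{Preliminaries and auxiliary results}\label{sec:prelim}

\subsection{Hypotheses and notation}

The torus $Q$ carries its normalized measure $dx$. Throughout, $\sigma>0$, $z\geq0$, $J\in C^\infty(Q)$ is even, and $\Phi$ is Lipschitz and nondecreasing. The velocity $v:\R_+\to\R^2$ is deterministic, measurable and bounded. The function $R:Q_N\to[0,1]$ is even and positive semidefinite, with $R(0)=1$. The family $(W_{ik}^\beta)$ is a Wiener process for a filtration $(\mathcal F_t)$, with covariance \eqref{noise}, and the initial data are $\mathcal F_0$-measurable. A solution of \eqref{pde} means the family of laws $f^\beta(t,x,ds)$ of the associated reflected McKean--Vlasov equation, with initial second moments bounded in $x$. Both problems are well posed by the usual Lipschitz arguments \cite{CCS}.

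For $a\in\R$, let $\pi_a$ be the probability density on $\R_+$ proportional to $e^{-(s-a)^2/2\sigma}$. Let $\bar\pi_a(s)=\int_s^\infty\pi_a$ be its tail and $m(a)=a+\sigma\pi_a(0)$ its mean. Then $m'>0$, since $\sigma m'(a)$ is the variance of $\pi_a$. Set $F=m\circ\Phi$ and $\bar J=\frac14\sum_\beta J(\cdot-z\beta)$. Every continuous solution of
\begin{equation}\label{stat}
h_*=B+\bar J*F(h_*)
\end{equation}
is smooth. With $a_*=\Phi(h_*)$, it gives stationary states of \eqref{pde} for $v=0$, namely
\[
f_\theta^\beta(dx,ds)=\pi_{a_*(x-\theta)}(s)\,dx\,ds,\qquad\theta\in\R^2 .
\]
We only consider solutions such that \emph{$\Phi$ is smooth on a neighbourhood of $h_*(Q)$}. For these we define a compact self-adjoint operator on $L^2(Q)$ by
\[
\mathcal J\varphi=\sqrt{F'(h_*)}\;\bar J*\big(\sqrt{F'(h_*)}\,\varphi\big).
\]
Differentiating \eqref{stat} gives $\partial_jh_*=\bar J*(F'(h_*)\partial_jh_*)$. Hence the functions $\sqrt{F'(h_*)}\,\partial_jh_*$ are fixed by $\mathcal J$, and they are linearly independent whenever the $\partial_jh_*$ are.

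\begin{definition}\label{def:pattern}
Such a solution $h_*$ is a \emph{pattern} if it is even and $\partial_1h_*,\partial_2h_*$ are linearly independent. A pattern is \emph{stable} if $\mathcal J\leq1$ and $\dim\ker(\mathcal J-1)=2$.
\end{definition}

Our formulas involve the function
\[
\psi_a(s)=1-\pi_a(0)\frac{\bar\pi_a(s)}{\pi_a(s)}=1-\pi_a(0)\int_0^\infty e^{-(r^2+2r(s-a))/2\sigma}\,dr .
\]
It takes values in $(0,1)$ for $s>0$. All its derivatives in $(a,s)$ are bounded, locally uniformly in $a$. Direct computation gives $\sigma\psi_a'-(s-a)\psi_a=m(a)-s$ and
\begin{equation}\label{psi}
\psi_a(0)=0,\qquad\sigma\psi_a''-\big((s-a)\psi_a\big)'=-1,\qquad\psi_a\pi_a=\partial_a\bar\pi_a,\qquad\int_0^\infty\psi_a\pi_a\,ds=m'(a).
\end{equation}
Given a pattern, we set
\[
q^\beta(x)=\nabla\big(J*F(h_*)\big)(x+z\beta),\qquad
\Gamma=\int_Q\Phi'(h_*)\Big(\int_0^\infty\psi_{a_*}^2\pi_{a_*}\,ds\Big)\nabla h_*\otimes\nabla h_*\,dx .
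\]
Then $\frac14\sum_\beta q^\beta=\nabla h_*$, and $\Gamma$ is positive definite. The \emph{gain} is the matrix
\begin{equation}\label{gain}
G=-\frac14\,\Gamma^{-1}\sum_\beta\int_QF'(h_*)\,q^\beta\otimes\beta\,dx .
\end{equation}

We next introduce the function spaces. Let $H=L^2(\R_+,(1+s^2)ds)$, which embeds in $L^1(\R_+)$. Let $H_-$ be the dual of the completion of $C_c^\infty(0,\infty)$ for the squared norm $\int(\varphi^2+\varphi'^2)(1+s^2)^{-1}ds$. Its elements are the distributions $Z_0+\partial_sZ_1$ on $(0,\infty)$ with $Z_0,Z_1\in H$. In particular $\delta_u=-\partial_s1_{(0,u)}\in H_-$, and $\delta_0=0$. For an integer $b\geq2$ we use the Hilbert spaces
\[
\X_b=H^{-b}(Q;H)^4,\qquad\X_b^-=H^{-b}(Q;H_-)^4,
\]
and write $\|\cdot\|_b$, or simply $\|\cdot\|$, for the norm of $\X_b$. To four probability measures $f^\beta$ on $Q\times\R_+$ with finite second moments we associate $X[f]\in\X_b$ by
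\[
X[f]^\beta=\int\delta_x\otimes1_{(0,u)}\,f^\beta(dx,du)-\bar\pi_0,\qquad d_b(f,\tilde f)=\|X[f]-X[\tilde f]\|_b .
\]
We write $X_\theta=X[f_\theta]$. We have $h[f]=B+\mathsf h(X[f]+\bar\pi_0)$, where the operator
\[
\mathsf h\eta=\frac14\sum_\beta J(\cdot-z\beta)*\int_0^\infty\eta^\beta\,ds
\]
is bounded from $\X_b$ to every $C^l(Q)$. Thus $d_b$ controls the input $h[f]$ in every $C^l$ norm. Convergence in the Wasserstein distance $\mathcal W_2$ implies convergence in $d_b$. This follows from H\"older's inequality and the bound $C(1+u+u')^{3/2}(|x-x'|+|u-u'|)^{1/2}$ for the increments of $\delta_x\otimes1_{(0,u)}$.

Finally, translations and point reflections act isometrically on $\X_b$, and in the same way on measures, by
\[
(\tau_\theta X)^\beta(x)=X^\beta(x-\theta),\qquad(\Rf_\theta X)^\beta(x)=X^{-\beta}(2\theta-x).
\]

\subsection{Setting and auxiliary results}

A \emph{neuron with drive $a$} is a solution of the reflected equation $du=(a(t)-u)dt+\sqrt{2\sigma}\,dW+d\ell$, where $a$ is bounded and adapted. The reflection terms can only decrease the distance between two neurons with the same Brownian motion. Together with It\^o's formula for $u^{20}$, this gives
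\begin{equation}\label{contract}
|u-\hat u|(t)\leq e^{-(t-t')}|u-\hat u|(t')+\int_{t'}^te^{-(t-r)}|a-\hat a|(r)\,dr,\qquad
\sup_t\E\,u(t)^{20}\leq C\big(1+\E\,u(0)^{20}\big),
\end{equation}
where $C$ depends only on $\sigma$ and the bound on $a$.

Consider two neurons $u,u'$ started at $0$, with constant drives $a,a'$ and Brownian motions of correlation $\varrho\in[0,1]$. By \eqref{contract} and the Markov property, their joint law converges in $\mathcal W_1$ at rate $Ce^{-t}$, locally uniformly in the parameters. The limit has marginals $\pi_a$ and $\pi_{a'}$. Hence
\begin{equation}\label{twopoint}
\mathcal C(a,a',\varrho):=\lim_{t\to\infty}\E\big[\psi_a(u(t))\,\psi_{a'}(u'(t))\big]
\end{equation}
exists, is attained at the same rate, and is positive. It is continuous, because the law at a fixed time depends continuously on $(a,a',\varrho)$.

\begin{setting}\label{setting}
We fix a stable pattern $h_*$, a phase $\theta_0\in\R^2$, and integers $n_0\geq0$ and $b\geq4n_0+8$. We consider a sequence of systems \eqref{sde} along which $M$, $N$, $R$, $v$ and the initial data vary, subject to the following conditions.
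\begin{itemize}
\item[(a)] $N\to\infty$, $K\to\infty$, $M\leq N^{n_0}$ and $\bar v=\|v\|_\infty\to0$.
\item[(b)] $\E\,u_{ik}^\beta(0)^{20}$ is uniformly bounded, and $d_b(f_{MN}(0),f_{\theta_0})\to0$ in probability.
\item[(c)] The probability measures $\nu_N=\sum_{y\in Q_N}R(y)\,\delta_{(y,R(y))}\big/\sum_{y\in Q_N}R(y)$ on $Q\times[0,1]$ converge weakly to a measure $\nu$.
\end{itemize}
We denote by $f(t)$ the solution of \eqref{pde} with velocity $v$ and $f(0)=f_{\theta_0}$.
\end{setting}

By compactness, (c) always holds along a subsequence.

Let $p_t^a(u,s)$ be the transition density of $du=(a-u)dt+\sqrt{2\sigma}\,dW$ killed at $0$, and set
\[
\T_t^aZ(s)=e^{-t}\int_0^\infty p_t^a(u,s)Z(u)\,du,\qquad\T_t=\T_t^0 .
\]
This solves $\partial_tZ=\mathsf A_aZ:=\sigma Z''+(s-a)Z'$ with a Dirichlet condition at $s=0$. We let $\T_t$ act on $\X_b$ through the variable $s$.

\begin{lemma}\label{lem:semigroup}
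The operators $\T^a_t$ form a strongly continuous semigroup on $H$. Locally uniformly in $a$, for $t>0$ and $l\geq0$,
\[
\|\T_t^a\|_{H_-\to H}\leq C(1+t^{-1/2})e^{-t/4},\qquad\|\partial_a^l\T_t^a\|_{H\to H}\leq C_l\,e^{-t/5}.
\]
Moreover $\|\T_t(\delta_u-\delta_{u'})\|_H\leq Ct^{-5/16}(1+u+u')|u-u'|^{1/8}$ for all $u,u'\geq0$.
\end{lemma}

For a family $u=(u_{ik}^\beta)$ of continuous adapted nonnegative processes and a starting time $t'\geq0$, define the stochastic convolution
\begin{equation}\label{Xi}
\Xi_{t'}[u]^\beta(t)=\frac{\sqrt{2\sigma}}{MN}\sum_{i,k}\delta_{x_i}\otimes\int_{t'}^{t'+t}\T_{t'+t-r}\,\delta_{u_{ik}^\beta(r)}\,dW_{ik}^\beta(r).
\end{equation}
The next lemma explains the definition of $K$.

\begin{lemma}\label{lem:noise}
Let $t_*>0$, and let $u,\hat u$ be two such families with bounded moments of order $20$. Then $\Xi_{t'}[u]$ is continuous in $\X_b$ and
\[
\E\sup_{t\leq t_*}\big\|\Xi_{t'}[u](t)-\Xi_{t'}[\hat u](t)\big\|_b^{16}\leq\frac C{K^8}\sup_{i,k,\beta}\ \sup_{[t',t'+t_*]}\E\Big[(1+u_{ik}^\beta+\hat u_{ik}^\beta)^{16}|u_{ik}^\beta-\hat u_{ik}^\beta|^2\Big],
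\]
with $C$ independent of $M,N,R$ and $t'$. Taking $\hat u=0$ gives a bound on $\Xi_{t'}[u]$ itself.
\end{lemma}

The last lemma is a nonautonomous version of the classical asymptotic phase.

\begin{lemma}\label{lem:phase}
Let $\mathbb B$ be a ball centred at $0$ in a Banach space $\X$. Let $(\alpha_j,g_j):\R^2\times\mathbb B\to\R^2\times\X$, $j\geq0$, be uniformly bounded in $C^4$. Assume that they vanish on $\R^2\times\{0\}$ and that $\|D_\eta g_j\|\leq1/2$. Starting from $(\vartheta_0,\eta_0)=(\vartheta,\eta)$, define
\[
\vartheta_{j+1}=\vartheta_j+\alpha_j(\vartheta_j,\eta_j),\qquad\eta_{j+1}=g_j(\vartheta_j,\eta_j).
\]
Then $\vartheta_j$ converges to a limit $\Theta(\vartheta,\eta)$. As functions of $(\vartheta,\eta)$, we have $\|\Theta-\vartheta_j\|_{C^3}\leq C(3/4)^j$ and $|\Theta-\vartheta|\leq C\|\eta\|$. The constant depends only on the $C^4$ bound and the radius of $\mathbb B$.
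\end{lemma}

\section{The path integration theorem}\label{sec:main}

We first put \eqref{sde} and \eqref{pde} in a common form. Define $\mathcal N$, with values in $\X_b^-$, by
\[
\mathcal N(X,v)^\beta=-\Phi\big(B+\mathsf h(X+\bar\pi_0)+v\cdot\beta\big)\,\partial_s(X^\beta+\bar\pi_0),
\]
and consider, for a continuous forcing $\xi$, the equation
\begin{equation}\label{mild}
X(t)=\T_tX(0)+\int_0^t\T_{t-r}\,\mathcal N(X(r),v(r))\,dr+\xi(t).
\end{equation}

\begin{proposition}\label{prop:mild}
Let $\Phi$ be smooth and bounded together with all its derivatives. If $f$ solves \eqref{pde}, then $X[f]$ solves \eqref{mild} with $\xi=0$. For every $t'\geq0$, the process $X[f_{MN}(t'+\cdot)]$ solves \eqref{mild} with velocity $v(t'+\cdot)$ and a forcing $\xi$ satisfying
\[
\sup_t\|\xi(t)-\Xi_{t'}[u](t)\|_b\leq CN^{-b/2}.
\]
\end{proposition}

Let $h_*$ solve \eqref{stat}. The derivative of $\mathcal N(\cdot,0)$ at $X_0=X[f_0]$ is $\mathcal L=-a_*\partial_s+\mathsf B$, where
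\[
(\mathsf B\eta)^\beta=\Phi'(h_*)\,\pi_{a_*}\,\mathsf h\eta .
\]
Let $\Sg_t$ be the semigroup of the linearized equation, whose generator is $\mathsf A_{a_*}+\mathsf B$. For a pattern we define $\Psi_\theta:\X_b^-\to\R^2$ and $\Pi_\theta:\X_b\to\X_b$ by
\begin{equation}\label{Psi}
\Psi_\theta\eta=-\frac14\,\Gamma^{-1}\sum_\beta\big\langle\eta^\beta,\;q^\beta(x-\theta)\,\psi_{a_*(x-\theta)}(s)\big\rangle,\qquad
\Pi_\theta=(\partial_\theta X_\theta)\,\Psi_\theta .
\end{equation}

\begin{proposition}\label{prop:linear}
Let $b\geq2$.
\begin{itemize}
\item[(i)] If $\mathcal J$ has an eigenvalue larger than $1$, then $\Sg_t$ has an exponentially growing mode. If all its eigenvalues are smaller than $1$, then $\Sg_t$ decays exponentially on $\X_b$.
\item[(ii)] Let $h_*$ be a pattern. Then $\Psi_\theta\,\partial_\theta X_\theta=\mathrm{Id}$. Suppose that a continuous path $\eta$ solves
\[
\eta(t)=\T_t\eta(0)+\int_0^t\T_{t-r}\big(\mathcal L\eta(r)\,dr+d\mathsf M_r\big),\qquad\mathsf M_0=0,
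\]
where $\mathsf M$ is a Lipschitz path in $\X_b^-$ or the martingale appearing in \eqref{Xi}. Then $\Psi_0\eta(t)=\Psi_0\eta(0)+\Psi_0\mathsf M_t$.
\item[(iii)] If $h_*$ is a stable pattern, then $\|\Sg_t-\Pi_0\|_{\X_b\to\X_b}\leq Ce^{-\gamma t}$ for some $\gamma>0$.
\end{itemize}
\end{proposition}

Thus the condition $\mathcal J\leq1$ in Definition \ref{def:pattern} is necessary for linear stability. We now state the result for the mean field equation.

\begin{theorem}\label{thm:pde}
Let $h_*$ be a stable pattern and $b\geq2$. There are $r_0,\gamma,C>0$ with the following property. Let $f$ solve \eqref{pde} with $d_0:=d_b(f(0),f_{\theta_0})\leq r_0$ and $\bar v\leq r_0$. Then there is a path $\bar\theta:\R_+\to\R^2$ such that, for all $t\geq0$,
\[
d_b\big(f(t),f_{\bar\theta(t)}\big)\leq C\big(e^{-\gamma t}d_0+\bar v\big),\qquad
\Big|\bar\theta(t)-\theta_0-G\int_0^tv\,dr\Big|\leq C\big(d_0+\bar v+\bar v^3t\big).
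\]
If $v=0$, then $\bar\theta(t)$ converges exponentially fast.
\end{theorem}

The error made by the finite network is described by the matrix
\begin{equation}\label{Sigma}
\Sigma=\frac\sigma8\,\Gamma^{-1}\bigg(\sum_\beta\int_{Q\times[0,1]}\int_Qq^\beta(x)\otimes q^\beta(x+y)\;\mathcal C\big(a_*(x),a_*(x+y),\varrho\big)\,dx\,\nu(dy,d\varrho)\bigg)\Gamma^{-1}.
\end{equation}

\begin{theorem}\label{thm:main}
In Setting \ref{setting} there are adapted $\R^2$-valued processes $\vartheta$ such that, for every $T>0$,
\begin{equation}\label{main1}
\sup_{t\leq TK}d_b\big(f_{MN}(t),\tau_{\vartheta(t)}f(t)\big)\to0\quad\text{in probability},
\end{equation}
and $(\vartheta(Kt))_{t\in[0,T]}$ converges in law in $D([0,T];\R^2)$ to a Brownian motion started at $0$, with zero drift and covariance $\Sigma$. If in addition $K\bar v^3\to0$, then
\begin{equation}\label{main2}
\sup_{t\leq TK}\ \sup_{x\in Q}\Big|h[f_{MN}(t)](x)-h_*\Big(x-\theta_0-G\int_0^tv\,dr-\vartheta(t)\Big)\Big|\to0\quad\text{in probability}.
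\end{equation}
\end{theorem}

When $G$ is invertible, \eqref{main2} says that the input of each neuron is a periodic function of the animal's position, up to the error $\vartheta$. Its lattice of periods is the image under $G^{-1}$ of that of $h_*$.

\begin{remark}
The noise of \cite{Clini} has $R(y)=R_1(y/\epsilon)$, where $R_1$ is the normalized autocorrelation of a compactly supported mollifier. Take $\epsilon$ small compared with the torus. If $\epsilon$ is fixed, then $K\asymp M$, and $\nu$ is the law of $(\epsilon Y,R_1(Y))$, where $Y$ has density proportional to $R_1$. If $N^{-1/2}\ll\epsilon\ll1$, then $K\asymp M\epsilon^{-2}$ and $\nu$ is the law of $(0,R_1(Y))$. If $\epsilon\ll N^{-1/2}$, the noises are eventually independent, $K=MN$ and $\nu=\delta_{(0,1)}$. In the first two regimes, adding columns does not reduce the error to leading order.

If $\nu$ is carried by $\{y=0\}$, then $\Sigma$ is positive definite, because $\mathcal C>0$ and $\frac14\sum_\beta q^\beta=\nabla h_*$. By continuity the same holds for small fixed $\epsilon$. In all these cases $K$ is exactly the time scale on which the random error becomes macroscopic.
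\end{remark}

It remains to produce stable patterns with an invertible gain. We take $\Phi(h)=h^+$, as in \cite{Couey,CHS}, with $B>0$ and $J=wJ_1$. On the Fourier coefficients of $J_1$ we assume the following.
\begin{itemize}
\item[(H)] $\hat J_1(0)\leq0$, and $\max_k\hat J_1(k)=1$ is attained exactly at $\pm k_1,\pm k_2,\pm k_3$, where $k_1+k_2+k_3=0$ and $k_1,k_2$ are linearly independent.
\end{itemize}
Set $p(x)=\sum_{j=1}^3\cos(k_j\cdot x)$. This is the regular hexagonal pattern if $|k_1|=|k_2|=|k_3|$, and a linear image of it in general.

For an example, take a smooth nonpositive radial kernel with compact support, whose Fourier transform has a positive maximum on a single circle $|k|=k_c$. Periodize it over a triangular lattice whose dual has minimal length $2^{-n}k_c$, and normalize it. The circle contains exactly six dual vectors, so (H) holds, and $p$ has $4^n$ peaks on $Q$.

Let $V$ be the span of the six functions $\cos(k_j\cdot x)$ and $\sin(k_j\cdot x)$, and let $\Pi_V$ be the orthogonal projection onto $V$. Define
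\[
Z(A)=\int_Qe^{-Ap}\,dx,\qquad\tilde\lambda(A)=\frac{2Z'(A)}{3A}.
\]
These functions do not depend on the triad.

\begin{lemma}\label{lem:hex}
The function $\tilde\lambda$ is strictly convex on $(0,\infty)$ and tends to infinity. It has a minimum $\lambda_*\in(0,1)$ at a point $A_*>1/4$. For $\lambda>\lambda_*$, let $A=A(\lambda)>A_*$ solve $\tilde\lambda(A)=\lambda$. Then
\begin{equation}\label{reduced}
\lambda Ap+\Pi_Ve^{-Ap}=0 .
\end{equation}
The operator $\mathcal H\varphi=\Pi_V(e^{-Ap}\varphi)-\lambda\varphi$ on $V$ is nonnegative, and its kernel is spanned by $\partial_1p,\partial_2p$.
\end{lemma}

We use $\lambda$ to parametrize the noise strength. Let
\[
\mu(y)=\frac{e^{-y^2/2}}{\int_{-\infty}^ye^{-t^2/2}dt},\qquad\kappa(y)=-\mu'(y)=\mu(y)\big(y+\mu(y)\big),
\]
so that $m(\sqrt\sigma\,y)=\sqrt\sigma\,(y+\mu(y))$. The function $\kappa$ decreases strictly to $0$ on $[1,\infty)$. For $w>1$ close to $1$, define $y\geq1$ and $\sigma=\sigma(w,\lambda)$ by
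\begin{equation}\label{param}
\lambda\,\kappa(y)=1-\frac1w,\qquad\sqrt\sigma=\frac B{y-w\hat J_1(0)\big(y+\mu(y)\big)} .
\end{equation}
Then $h_0=\sqrt\sigma\,y$ is the constant solution of \eqref{stat}, and $\sigma(w,\lambda)$ is strictly decreasing in $\lambda$.

\begin{theorem}\label{thm:hex}
Let $\Phi(h)=h^+$, $B>0$ and $J=wJ_1$, with $J_1$ satisfying (H). Let $I\subset(\lambda_*,\infty)$ be a compact interval and let $\varepsilon\in(0,1)$. For every $w>1$ close enough to $1$ there is $z_0>0$ such that the following holds for $0<z<z_0$, $\lambda\in I$ and $\sigma=\sigma(w,\lambda)$.

There is a stable pattern $h_*>0$, invariant under all periods of $p$, with
\[
\Big\|\frac y{\sqrt\sigma}(h_*-h_0)-A(\lambda)\,p\Big\|_{C^2}\leq\varepsilon,\qquad
\Big\|\frac{2\sqrt\sigma}{z(w-1)y}\,G-\mathrm{Id}\Big\|\leq\varepsilon .
\]
In particular $G$ is invertible. The homogeneous state $h_0$ is linearly stable if $\lambda<1$, and linearly unstable if $\lambda\geq1+\varepsilon$.
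\end{theorem}

Since $\lambda_*<1$, the hexagonal pattern remains stable at noise strengths where the homogeneous state has already regained its stability. In this regime, this proves the bistability suggested by the simulations of \cite{CHS}.

\section{Proof of the results}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:semigroup}}]
We have $p_t^0(u,s)=\gamma_t(s-e^{-t}u)-\gamma_t(s+e^{-t}u)$, where $\gamma_t$ is the centred Gaussian density of variance $\sigma(1-e^{-2t})$. Using $1+s\leq(1+u)(1+|s\mp e^{-t}u|)$ and Young's inequality, we obtain for $t\leq1$ and $j=0,1$
\[
\|\T_tZ\|_H+t^{1/2}\|\T_t\partial_sZ\|_H\leq C\|Z\|_H,\qquad\|\partial_u^j\T_t\delta_u\|_H\leq C(1+u)\,t^{-1/4-j/2}.
\]
In the first estimate the derivative is moved onto the kernel, with no boundary term since $p_t^0(0,s)=0$. The second estimate bounds $\|\T_t(\delta_u-\delta_{u'})\|_H$ by $C(1+u+u')t^{-1/4}\min\{1,|u-u'|t^{-1/2}\}$. This gives the last claim for $t\leq1$.

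For data in $C_c^\infty(0,\infty)$, the function $Z(t)=\T_t^aZ(0)$ is a classical solution with Gaussian decay. With the weight $\varpi=4\sigma+a^2+s^2$, integration by parts gives
\[
\frac d{dt}\int Z^2\varpi=-2\sigma\int Z'^2\varpi+\int Z^2\big(2\sigma-2s(s-a)-\varpi\big)\leq-\frac12\int Z^2\varpi .
\]
By density, $\T^a$ is strongly continuous and $\|\T_t^a\|_{H\to H}\leq Ce^{-t/4}$. This also extends the last claim to $t\geq1$. Next, Duhamel's formula reads
\begin{equation}\label{duhamel}
\T_t^{a'}=\T_t^a+(a-a')\int_0^t\T_{t-r}^a\,\partial_s\T_r^{a'}\,dr .
\end{equation}
With $a=0$, the singular Gr\"onwall lemma yields $\|\T_t^{a'}\|_{H_-\to H}\leq Ct^{-1/2}$ for $t\leq1$. The first claim follows from the semigroup property. Iterating \eqref{duhamel} shows that $\T_t^a$ is smooth in $a$. It also bounds $\|\partial_a^l\T_t^a\|$ by a multiple of the convolution of $e^{-t/4}$ with $l$ copies of $(1+t^{-1/2})e^{-t/4}$, which is $O(e^{-t/5})$.
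\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:noise}}]
Take $t'=0$. Let $Y(t)$ be defined as $\Xi_0[u](t)-\Xi_0[\hat u](t)$, with the additional factor $(t-r)^{-1/8}$ in the integrand. The factorization formula \cite[Section 5.3]{DZ} gives
\[
\Xi_0[u](t)-\Xi_0[\hat u](t)=\frac{\sin(\pi/8)}\pi\int_0^t(t-r)^{-7/8}\,\T_{t-r}Y(r)\,dr .
\]
Since $16>8$, the right-hand side is continuous in $t$ and bounded by $C\|Y\|_{L^{16}(0,t_*;\X_b)}$. The matrix $(R(x_i-x_j))$ has operator norm at most $\sum_yR(y)=MN/K$, and $\|\delta_x\|_{H^{-b}}\leq C$. The Burkholder--Davis--Gundy inequality and Lemma \ref{lem:semigroup} therefore give
\[
\E\|Y(t)\|^{16}\leq\frac C{K^8}\,\E\bigg(\int_0^t(t-r)^{-\frac14-\frac58}\frac1{MN}\sum_{i,k,\beta}(1+u_{ik}^\beta+\hat u_{ik}^\beta)^2|u_{ik}^\beta-\hat u_{ik}^\beta|^{1/4}\,dr\bigg)^8 .
\]
The singularity is integrable, and Jensen's inequality concludes the proof.
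\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:phase}}]
We have $\|\eta_j\|\leq2^{-j}\|\eta\|$ and $|\vartheta_{j+1}-\vartheta_j|\leq C\|\eta_j\|$. This gives the convergence and the bound on $\Theta-\vartheta$. The derivatives of $(\alpha_j,g_j)$ in $\vartheta$ alone vanish at $\eta=0$. Up to order three, they are therefore $O(2^{-j})$ along the orbit.

We show by induction on $l=1,2,3$ that $x_j=\|D^l\vartheta_j\|$ is bounded and that $y_j=\|D^l\eta_j\|=O((3/4)^j)$. In the chain rule, each term without a derivative of order $l$ of $(\vartheta_j,\eta_j)$ contains either a lower derivative of $\eta_j$ or a derivative of $(\alpha_j,g_j)$ in $\vartheta$ alone. Hence, for some $C_1\geq1$,
\[
y_{j+1}\leq\tfrac12y_j+C_12^{-j}x_j+C_1(3/4)^j,\qquad
\|D^l(\vartheta_{j+1}-\vartheta_j)\|\leq C_1\big(y_j+2^{-j}x_j+(3/4)^j\big).
\]
The sequence $s_j=x_j+2C_1y_j$ satisfies $s_{j+1}\leq(1+C2^{-j})s_j+C(3/4)^j$, so it is bounded. The first inequality now gives $y_j=O((3/4)^j)$. The second gives the same bound for $D^l(\vartheta_{j+1}-\vartheta_j)$, and we sum over $j$.
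\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:mild}}]
Let $u$ be a neuron with drive $a$, and set $Z(t)=1_{(0,u(t))}-\bar\pi_0$. Fix $t$ and $\varphi\in C_c^\infty(0,\infty)$. For $r\leq t$ let
\[
\varphi_r(s)=\langle\T_{t-r}\delta_s,\varphi\rangle,\qquad\chi_r(s)=\langle1_{(0,s)}-\bar\pi_0,\varphi_r\rangle .
\]
Then $\chi_r'=\varphi_r$ vanishes at $0$, and $\partial_r\varphi_r+\sigma\varphi_r''-(s\varphi_r)'=0$. Thus $\partial_r\chi_r+\sigma\chi_r''-s\chi_r'$ is constant in $s$. Its integral against $\pi_0$ is zero, because $\int\chi_r\pi_0=0$ and $\chi_r'(0)=0$. So it vanishes. In It\^o's formula for $\chi_r(u(r))$ the reflection term vanishes as well, and we obtain
\begin{equation}\label{oneneuron}
Z(t)=\T_tZ(0)+\int_0^t\T_{t-r}\,\delta_{u(r)}\big(a(r)\,dr+\sqrt{2\sigma}\,dW(r)\big).
\end{equation}
For the McKean--Vlasov equation the drive is deterministic. Taking expectations gives the first claim.

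For the particle system, multiply \eqref{oneneuron} by $\delta_{x_i}/MN$ and sum over $i$ and $k$. The left-hand side becomes $X[f_{MN}]-\mathsf e$, where $\mathsf e^\beta=(\frac1N\sum_i\delta_{x_i}-1)\otimes\bar\pi_0$. This is \eqref{mild} with $\xi=\Xi_0[u]+(1-\T_t)\mathsf e$. The Fourier coefficients of $\frac1N\sum_i\delta_{x_i}-1$ equal $1$ at the nonzero points of the dual lattice dilated by $\sqrt N$, and vanish elsewhere. Hence $\|\mathsf e\|_b\leq CN^{-b/2}$. The same argument applies from any starting time.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:linear}}]
We start with (ii). The functional $\Psi_0$ is bounded on $\X_b^-$, since $q^\beta\psi_{a_*}$ has bounded derivatives and vanishes at $s=0$. By \eqref{psi},
\[
\partial_{\theta_l}X^\beta_\theta\big|_{\theta=0}=-\Phi'(h_*)\,\partial_lh_*\,\psi_{a_*}\pi_{a_*}.
\]
Since $\frac14\sum_\beta q^\beta=\nabla h_*$, the definition of $\Gamma$ gives $\Psi_\theta\partial_\theta X_\theta=\mathrm{Id}$. For smooth, rapidly decaying $\eta$ vanishing at $s=0$, \eqref{psi} and the evenness of $J$ give
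\begin{align*}
\frac14\sum_\beta\langle\mathsf A_{a_*}\eta^\beta,q^\beta\psi_{a_*}\rangle&=-\frac14\sum_\beta\langle\eta^\beta,q^\beta\rangle,\\
\frac14\sum_\beta\langle(\mathsf B\eta)^\beta,q^\beta\psi_{a_*}\rangle&=\int_QF'(h_*)\nabla h_*\;\mathsf h\eta\,dx=\frac14\sum_\beta\langle\eta^\beta,q^\beta\rangle .
\end{align*}
Thus $\Psi_0(\mathsf A_0+\mathcal L)\eta=0$. By density and Lemma \ref{lem:semigroup}, on $\X_b^-$ we have
\[
\Psi_0\T_t=\Psi_0-\int_0^t\Psi_0\mathcal L\,\T_r\,dr .
\]
Insert this in the equation for $\eta$ and use the ordinary or stochastic Fubini theorem. The two terms $\pm\int_0^t\Psi_0\mathcal L\eta\,dr$ cancel, which proves (ii).

We turn to the spectrum. By Lemma \ref{lem:semigroup}, the map $x\mapsto\T_t^{a_*(x)}$ has $C^b$ norm $O(e^{-t/5})$. It therefore defines an exponentially stable, strongly continuous semigroup on $\X_b$, with generator $\mathsf A_{a_*}$. By \eqref{duhamel}, the linearization of \eqref{mild} is the Duhamel formula for its perturbation by $\mathsf B$. The operator $\mathsf B$ is compact, so $\Sg_t$ is quasi-compact \cite[Section V.3]{EN}. That is, the spectrum of its generator in $\{\operatorname{Re}\zeta\geq0\}$ consists of finitely many eigenvalues of finite algebraic multiplicity, and $\Sg_t$ decays exponentially on the complementary spectral subspace.

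The quantity $e^t\int\T_t^a\pi_a\,ds$ is the survival probability of the killed process started from $\pi_a$. The killed semigroup is a self-adjoint contraction semigroup on $L^2(\pi_a)$. By the spectral theorem there is a probability measure $\mathsf n_a$ on $[1,\infty)$ such that
\[
\mathsf k_\zeta(a):=\int_0^\infty e^{-\zeta t}\int_0^\infty\T_t^a\pi_a\,ds\,dt=\int\frac{\mathsf n_a(d\omega)}{\zeta+\omega},\qquad\operatorname{Re}\zeta\geq0 .
\]
By \eqref{psi}, $\frac d{dt}\int\psi_a\T_t^a\pi_a=-\int\T_t^a\pi_a$, so $\mathsf k_0(a)=m'(a)$. Below, $\mathsf k_\zeta$ is evaluated at $a_*$, and $\Phi'$ and $F'=\Phi'\mathsf k_0$ at $h_*$.

Let $\eta$ be an eigenvector with eigenvalue $\zeta$, $\operatorname{Re}\zeta\geq0$, and let $\chi=\mathsf h\eta$. Then
\begin{equation}\label{eigen}
\eta^\beta=\Phi'\chi\int_0^\infty e^{-\zeta t}\,\T_t^{a_*}\pi_{a_*}\,dt,\qquad\chi=\bar J*(\Phi'\mathsf k_\zeta\chi).
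\end{equation}
In particular $\Phi'\chi\neq0$. For $\varphi=\sqrt{\Phi'/\mathsf k_0}\;\mathsf k_\zeta\chi$ we find
\[
\langle\mathcal J\varphi,\varphi\rangle=\int_Q\Phi'\,\overline{\mathsf k_\zeta}\,|\chi|^2dx,\qquad\|\varphi\|_{L^2}^2=\int_Q\Phi'\frac{|\mathsf k_\zeta|^2}{\mathsf k_0}|\chi|^2dx .
\]
The first quantity is real, while $\operatorname{Im}\overline{\mathsf k_\zeta}$ has everywhere the sign of $\operatorname{Im}\zeta$. Hence $\zeta$ is real. If $\zeta>0$, then $0<\mathsf k_\zeta<\mathsf k_0$, so $\langle\mathcal J\varphi,\varphi\rangle>\|\varphi\|^2$. This is impossible when $\mathcal J\leq1$. If $\zeta=0$, then $\mathcal J\varphi=\varphi$, and the map $\eta\mapsto\varphi$ is injective. This proves the second claim of (i).

For a stable pattern, $0$ is thus the only eigenvalue in the closed right half-plane, and its eigenspace has dimension at most two. Differentiating the stationary solutions $X_\theta$ of \eqref{mild} in $\theta$ shows that this eigenspace is the range of $\Pi_0$. By (ii), $\Psi_0$ annihilates the range of the generator and is injective on its kernel. So $0$ is semisimple, with spectral projection $\Pi_0$. This proves (iii).

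Finally, suppose that $\mathcal J$ has an eigenvalue larger than $1$. The top of the spectrum of $\varphi\mapsto\sqrt{\Phi'\mathsf k_\zeta}\,\bar J*(\sqrt{\Phi'\mathsf k_\zeta}\,\varphi)$ is continuous in $\zeta\geq0$ and tends to $0$ at infinity. It equals $1$ at some $\zeta>0$, and \eqref{eigen} then produces an eigenvector.
\end{proof}

\bigskip\noindent
\emph{\textbf{The step map.}}

The next two proofs share the following construction. We replace $\Phi$ by a smooth function, bounded with all its derivatives, which agrees with $\Phi$ near $h_*(Q)$. We will show that the argument of $\Phi$ stays in this neighbourhood, for all times in Theorem \ref{thm:pde} and with probability tending to one up to time $TK$ in Theorem \ref{thm:main}. By uniqueness, the conclusions then hold for the original $\Phi$.

By Proposition \ref{prop:linear}, we can fix $t_*$ such that $\|\Sg_{t_*}-\Pi_0\|\leq1/4$ on each of $\X_2,\dots,\X_{b+1}$. Put $t_n=nt_*$ and $v_n=v(t_n+\cdot)|_{[0,t_*]}$. What follows holds in each of these spaces, and forcings are measured in the supremum norm on $[0,t_*]$.

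The map $\mathcal N:\X_b\times\R^2\to\X_b^-$ is smooth, with derivatives bounded on bounded sets. So \eqref{mild} has at most one continuous solution. Its linearization is a weakly singular Volterra equation, which is uniquely solvable. By the implicit function theorem, the solution in $C([0,t_*];\X_b)$ is a smooth function of the initial datum, of $v\in L^\infty$ and of $\xi$, near $(X_0,0,0)$. Let $\mathcal M(X,v,\xi)$ be its value at time $t_*$. Since $J$ is even,
\begin{equation}\label{equiv}
\mathcal M(\tau_\theta X,v,\tau_\theta\xi)=\tau_\theta\mathcal M(X,v,\xi),\qquad\mathcal M(\Rf_\theta X,-v,\Rf_\theta\xi)=\Rf_\theta\mathcal M(X,v,\xi).
\end{equation}
In particular, the solution map has bounded derivatives up to order four on a uniform neighbourhood of $\{(X_\theta,0,0):\theta\in\R^2\}$. Define
\[
\alpha(\theta,\eta,v,\xi)=\Psi_\theta\big(\mathcal M(X_\theta+\eta,v,\xi)-X_\theta\big),\qquad
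g(\theta,\eta,v,\xi)=\mathcal M(X_\theta+\eta,v,\xi)-X_{\theta+\alpha}.
\]
Both $X_\theta$ and $\Psi_\theta$ are smooth and periodic in $\theta$. Hence $\alpha$ and $g$ are bounded in $C^4$ for small $(\eta,v,\xi)$. They vanish at $(\eta,v,\xi)=0$, where
\[
P_\theta:=D_\eta g=\tau_\theta(\Sg_{t_*}-\Pi_0)\tau_{-\theta}
\]
has norm at most $1/4$. Since $h_*$ is even, $q^{-\beta}(-x)=-q^\beta(x)$. Therefore $\Rf_\theta X_{\theta+\theta'}=X_{\theta-\theta'}$ and $\Psi_{\theta-\theta'}\Rf_\theta=-\Psi_{\theta+\theta'}$. With \eqref{equiv}, this gives
\begin{equation}\label{sym}
(\alpha,g)(\theta-\theta',\Rf_\theta\eta,-v,\Rf_\theta\xi)=(-\alpha,\Rf_\theta g)(\theta+\theta',\eta,v,\xi).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pde}}]
Let $X=X[f]$ and $\bar\theta_0=\theta_0$. Define recursively
\[
\eta_n=X(t_n)-X_{\bar\theta_n},\qquad\bar\theta_{n+1}=\bar\theta_n+\alpha(\bar\theta_n,\eta_n,v_n,0),
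\]
and set $\bar\theta(t)=\bar\theta_n$ on $[t_n,t_{n+1})$. With $\mathsf V_\theta=D_vg(\theta,0,0,0)$, we have
\begin{equation}\label{etarec}
\eta_{n+1}=g(\bar\theta_n,\eta_n,v_n,0)=P_{\bar\theta_n}\eta_n+\mathsf V_{\bar\theta_n}v_n+O(\|\eta_n\|^2+\bar v^2).
\end{equation}
For small $r_0$, induction gives $\|\eta_{n+1}\|\leq\frac12\|\eta_n\|+C\bar v$. Writing $\rho_n=2^{-n}d_0+\bar v$, we deduce
\begin{equation}\label{detbound}
\|\eta_n\|_b+|\bar\theta_{n+1}-\bar\theta_n|+\sup_{t\in[t_n,t_{n+1}]}\|X(t)-X_{\bar\theta_n}\|_b\leq C\rho_n .
\end{equation}
This proves the first estimate and the claim for $v=0$.

We next show that $\eta_n$ is almost odd. Let $e_n=\eta_n+\Rf_{\bar\theta_n}\eta_n$. By \eqref{sym}, $\Rf_\theta$ commutes with $P_\theta$, and $\Rf_\theta\mathsf V_\theta=-\mathsf V_\theta$. Changing the centre of reflection costs one derivative:
\[
\|(\Rf_{\bar\theta_{n+1}}-\Rf_{\bar\theta_n})\eta_{n+1}\|_{b+1}\leq C|\bar\theta_{n+1}-\bar\theta_n|\,\|\eta_{n+1}\|_b\leq C\rho_n^2 .
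\]
Hence \eqref{etarec} gives $\|e_{n+1}\|_{b+1}\leq\frac14\|e_n\|_{b+1}+C\rho_n^2$, and so $\|e_n\|_{b+1}\leq C(2^{-n}d_0+\bar v^2)$.

The increment of $\bar\theta_n+\Psi_{\bar\theta_n}\eta_n$ is $\mathcal I(\bar\theta_n,\eta_n,v_n)$, where
\[
\mathcal I(\theta,\eta,v)=\alpha+\Psi_{\theta+\alpha}\,g-\Psi_\theta\eta
\]
and $\alpha,g$ are evaluated at $(\theta,\eta,v,0)$. We expand $\mathcal I$ in $(\eta,v)$, working in $\X_{b+1}$. The linear part of $g$ is annihilated by $\Psi_\theta$. Moreover $(D_v\mathcal N(X_0,0)v)^\beta=\Phi'(h_*)(v\cdot\beta)\pi_{a_*}$, whose image under $\Psi_0$ is $Gv$ by \eqref{psi} and \eqref{gain}. By Proposition \ref{prop:linear}(ii) and translation invariance, the linear part of $\mathcal I$ is therefore $G\int_0^{t_*}v$.

By \eqref{sym}, $\mathcal I(\theta,\Rf_\theta\eta,-v)=-\mathcal I(\theta,\eta,v)$. Its quadratic part thus vanishes whenever $\Rf_\theta\eta=-\eta$. This applies to $\eta_n-e_n/2$, and we get
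\[
\Big|\mathcal I(\bar\theta_n,\eta_n,v_n)-G\int_{t_n}^{t_{n+1}}v\,dr\Big|\leq C\big(\rho_n\|e_n\|_{b+1}+\rho_n^3\big)\leq C\big(2^{-n}d_0+\bar v^3\big).
\]
Summing over $n$ and using \eqref{detbound} proves the second estimate.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Write $X=X[f_{MN}]$ and $\bar X=X[f]$. Throughout, $o(1)$ denotes a quantity with a deterministic bound that tends to zero uniformly in $n$.

\emph{Step 1: the phase relative to the driven solution.} Let $Y_n(\vartheta)=\tau_\vartheta\bar X(t_n)$. We apply \eqref{detbound} in $\X_{b-4}$, with $d_0=0$. This gives $|\bar\theta_{n+1}-\bar\theta_n|\leq C\bar v$ and
\[
\|Y_n-X_{\bar\theta_n+\,\cdot}\|_{C^4(\R^2;\X_b)}\leq C\bar v .
\]
For small $\eta$ and $\xi$ define
\begin{align*}
\alpha_n(\vartheta,\eta,\xi)&=\Psi_{\bar\theta_n+\vartheta}\big(\mathcal M(Y_n(\vartheta)+\eta,v_n,\xi)-Y_{n+1}(\vartheta)\big),\\
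g_n(\vartheta,\eta,\xi)&=\mathcal M(Y_n(\vartheta)+\eta,v_n,\xi)-Y_{n+1}(\vartheta+\alpha_n).
\end{align*}
These maps are uniformly bounded in $C^4$. By \eqref{equiv} they vanish at $(\eta,\xi)=0$, whatever the velocity. Furthermore,
\begin{equation}\label{close}
\big\|(\alpha_{n+j},g_{n+j})-(\alpha,g)(\bar\theta_n+\cdot\,,\cdot\,,0,\cdot)\big\|_{C^3}\leq C(1+j)\,\bar v .
\end{equation}
In particular $\|D_\eta g_n\|\leq1/2$ on a fixed small ball, once $\bar v$ is small.

Let $\Theta_n$ be the asymptotic phase that Lemma \ref{lem:phase} associates with $(\alpha_{n+j},g_{n+j})_{j\geq0}$ at $\xi=0$. For $\xi$ in a smaller fixed ball, set
\[
\Delta_n(\vartheta,\eta,\xi)=\Theta_{n+1}\big(\vartheta+\alpha_n(\vartheta,\eta,\xi),\,g_n(\vartheta,\eta,\xi)\big)-\Theta_n(\vartheta,\eta).
\]
The maps $\Delta_n$ are uniformly bounded in $C^3$ and vanish at $\xi=0$. Define $\Delta(\theta,\eta,\xi)$ in the same way from the autonomous maps $(\alpha,g)$ with $v=0$. Replacing each asymptotic phase by its $j$-th approximation and using \eqref{close}, we obtain for every $j$
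\[
\|\Delta_n-\Delta(\bar\theta_n+\cdot\,,\cdot\,,\cdot)\|_{C^2}\leq C(3/4)^j+C_j\bar v .
\]
Hence the left-hand side is $o(1)$.

Write $\Delta(\theta,0,\xi)=\mathsf l_\theta\xi+\mathsf p_\theta(\xi)+O(\|\xi\|^3)$, with $\mathsf l_\theta$ linear and $\mathsf p_\theta$ quadratic. Both are bounded and Lipschitz in $\theta$. By \eqref{sym}, reflection about $\theta$ maps orbits to orbits, so $\Delta(\theta,0,\Rf_\theta\xi)=-\Delta(\theta,0,\xi)$. To first order in $\xi$, the remainder $\eta_j$ lies in $\ker\Psi_\theta$ from the first step on. The later steps therefore do not move the phase to first order. We conclude that
\begin{equation}\label{lp}
\mathsf p_\theta(\Rf_\theta\xi)=-\mathsf p_\theta(\xi),\qquad\mathsf l_\theta=\Psi_\theta\,D_\xi\mathcal M(X_\theta,0,0).
\end{equation}

\emph{Step 2: expansion of the phase.} Set $\vartheta_0=0$ and
\[
\vartheta_{n+1}=\vartheta_n+\Psi_{\bar\theta_n+\vartheta_n}\big(X(t_{n+1})-Y_{n+1}(\vartheta_n)\big),\qquad
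\eta_n=X(t_n)-Y_n(\vartheta_n),\qquad\theta_n=\bar\theta_n+\vartheta_n .
\]
We define $\vartheta(t)=\vartheta_n$ on $[t_n,t_{n+1})$. Let $\xi_n$ be the forcing of Proposition \ref{prop:mild} on this interval, and let $\Xi_n=\Xi_{t_n}[u]$. Since $K\leq N^{n_0+1}$, Proposition \ref{prop:mild}, Lemma \ref{lem:noise} and \eqref{contract} give
\begin{equation}\label{xibounds}
\|\xi_n-\Xi_n\|\leq CK^{-2},\qquad\E\|\Xi_n\|^{16}\leq CK^{-8},\qquad\E[\Xi_n\,|\,\mathcal F_{t_n}]=0 .
\end{equation}
Choose $\omega\to0$ along the sequence, with $\omega\geq K^{-1/4}+\bar v$ and $\Prob(\|\eta_0\|>\omega)\to0$. Let $n_*=\lceil TK/t_*\rceil+1$ and
\[
\Omega_n=\big\{\|\eta_0\|\leq\omega\text{ and }\|\Xi_j\|\leq\omega\text{ for all }j<n\big\}\in\mathcal F_{t_n}.
\]
By \eqref{xibounds} and a union bound, $\Prob(\Omega_{n_*})\to1$. We have $\eta_{n+1}=g_n(\vartheta_n,\eta_n,\xi_n)$ and $\vartheta_{n+1}-\vartheta_n=\alpha_n(\vartheta_n,\eta_n,\xi_n)$ as long as the arguments are small. By induction, $\|\eta_n\|\leq C\omega$ on $\Omega_n$, and
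\begin{equation}\label{goodbound}
|\theta_{n+1}-\theta_n|+\sup_{t\in[t_n,t_{n+1}]}\Big(\|X(t)-\tau_{\vartheta_n}\bar X(t)\|+\|X(t)-X_{\theta_n}\|\Big)\leq C\omega\quad\text{on }\Omega_{n+1}.
\end{equation}
This proves \eqref{main1}. Together with Theorem \ref{thm:pde}, it also proves \eqref{main2}.

On $\Omega_{n_*}$, telescoping gives $\vartheta_n=\sum_{j<n}\Delta_j(\vartheta_j,\eta_j,\xi_j)+O(\omega)$ for $n\leq n_*$. Taylor's formula in $\xi$ and Step 1 give
\[
\Delta_j(\vartheta_j,\eta_j,\xi_j)=\mathsf l_{\theta_j}\Xi_j+\mathsf m_j\Xi_j+\mathsf p_{\theta_j}(\Xi_j)+o(1)\|\Xi_j\|^2+O(K^{-2}),
\]
where $\mathsf m_j=1_{\Omega_j}\big(D_\xi\Delta_j(\vartheta_j,\eta_j,0)-\mathsf l_{\theta_j}\big)$ is $\mathcal F_{t_j}$-measurable and has norm $o(1)$. By \eqref{xibounds}, $\sum_{j<n_*}\E\|\Xi_j\|^2\leq C$, and $\sum_j\mathsf m_j\Xi_j$ is a martingale. Doob's inequality yields
\begin{equation}\label{expansion}
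\max_{n\leq n_*}\Big|\vartheta_n-\sum_{j<n}\big(\mathsf l_{\theta_j}\Xi_j+\mathsf p_{\theta_j}(\Xi_j)\big)\Big|\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: coupling with neurons of constant drive.} Choose integers $L\to\infty$ with $L\omega\to0$, so that $L=o(K^{1/4})$. For $L\leq n<n_*$, let $\hat\theta_n$ be a point of $N^{-1/2}\Lambda$ nearest to $\theta_{n-L}$, with ties broken by a fixed rule. Let $\hat u_{ik}^\beta$ be the neuron started from $0$ at time $t_{n-L}$, with Brownian motion $W_{ik}^\beta$ and constant drive $a_*(x_i-\hat\theta_n)$. Put $\hat\Xi_n=\Xi_{t_n}[\hat u]$.

On $\Omega_{n_*}$, by \eqref{goodbound}, the drives of $u_{ik}^\beta$ and $\hat u_{ik}^\beta$ differ by at most $C(L\omega+N^{-1/2})$ on $[t_{n-L},t_{n+1}]$. They are bounded in any case. By \eqref{contract}, $\E|u_{ik}^\beta-\hat u_{ik}^\beta|=o(1)$ uniformly on $[t_n,t_{n+1}]$. The moments of order $20$ are bounded, so the expectation on the right-hand side in Lemma \ref{lem:noise} is $o(1)$ too. Hence $\E\|\Xi_n-\hat\Xi_n\|^{16}=o(K^{-8})$. Since $|\theta_n-\hat\theta_n|=o(1)$ on $\Omega_{n_*}$, it follows that
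\begin{equation}\label{replace}
\sum_{L\leq n<n_*}\E\Big[1_{\Omega_{n_*}}\Big(\big|\mathsf p_{\theta_n}(\Xi_n)-\mathsf p_{\hat\theta_n}(\hat\Xi_n)\big|+\big|(\mathsf l_{\theta_n}\Xi_n)^{\otimes2}-(\mathsf l_{\hat\theta_n}\hat\Xi_n)^{\otimes2}\big|\Big)\Big]\to0 .
\end{equation}
The indices $n<L$ contribute $O(L/K)$ in $L^1$ to the sums of $\mathsf p_{\theta_n}(\Xi_n)$ and of $(\mathsf l_{\theta_n}\Xi_n)^{\otimes2}$.

\emph{Step 4: drift and covariance.} Condition on $\mathcal F_{t_{n-L}}$. Then $\hat\theta_n$ is a fixed grid point, and $\hat\Xi_n$ is a function of the later increments of the noise. The map $(x_i,\beta)\mapsto(2\hat\theta_n-x_i,-\beta)$ permutes the neurons. It preserves their drives and the law of the noise, because $a_*$ and $R$ are even. So $\hat\Xi_n$ and $\Rf_{\hat\theta_n}\hat\Xi_n$ have the same conditional law, and \eqref{lp} gives
\[
\E\big[\mathsf p_{\hat\theta_n}(\hat\Xi_n)\,\big|\,\mathcal F_{t_{n-L}}\big]=0 .
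\]
By \eqref{lp}, \eqref{Psi} and Proposition \ref{prop:linear}(ii),
\[
\mathsf l_{\hat\theta_n}\hat\Xi_n=-\frac{\sqrt{2\sigma}}{4MN}\,\Gamma^{-1}\sum_{i,k,\beta}q^\beta(x_i-\hat\theta_n)\int_{t_n}^{t_{n+1}}\psi_{a_*(x_i-\hat\theta_n)}(\hat u_{ik}^\beta)\,dW_{ik}^\beta .
\]
We use It\^o's isometry, \eqref{noise}, \eqref{twopoint} and the invariance of $Q_N$ under translation by $\hat\theta_n$. The conditional expectation of $(\mathsf l_{\hat\theta_n}\hat\Xi_n)^{\otimes2}$ equals
\[
\frac{\sigma t_*}{8MN^2}\,\Gamma^{-1}\sum_\beta\sum_{x,y\in Q_N}R(y)\,q^\beta(x)\otimes q^\beta(x+y)\Big(\mathcal C\big(a_*(x),a_*(x+y),R(y)\big)+O(e^{-Lt_*})\Big)\Gamma^{-1}.
\]
By \eqref{K}, Setting \ref{setting}(c) and the continuity of $\mathcal C$, this is $t_*K^{-1}(\Sigma+o(1))$.

Subtract from $\mathsf p_{\hat\theta_n}(\hat\Xi_n)$ and $(\mathsf l_{\hat\theta_n}\hat\Xi_n)^{\otimes2}$ their conditional expectations given $\mathcal F_{t_{n-L}}$. The resulting variables are $\mathcal F_{t_{n+1}}$-measurable and have $L^2$ norm $O(1/K)$. Along each residue class of $n$ modulo $L+1$ they are martingale differences. By Doob's inequality, the maxima of their partial sums have $L^2$ norm $O(L/\sqrt K)\to0$. With \eqref{replace}, we obtain
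\[
\sum_{n<Kt/t_*}\mathsf p_{\theta_n}(\Xi_n)\to0,\qquad\sum_{n<Kt/t_*}(\mathsf l_{\theta_n}\Xi_n)^{\otimes2}\to t\,\Sigma
\]
in probability, uniformly for $t\leq T$.

Finally, $\E\max_{n<n_*}|\mathsf l_{\theta_n}\Xi_n|\to0$ by \eqref{xibounds}. Martingales whose largest jump tends to zero in $L^1$ and whose quadratic variation tends to $t\Sigma$ in probability converge in law to the Brownian motion with covariance $\Sigma$ \cite[Theorem 7.1.4]{EK}. We apply this to $\sum_n\mathsf l_{\theta_n}\Xi_n$ and conclude by \eqref{expansion}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:hex}}]
Let $\phi_j=k_j\cdot x$. Under $dx$, the pair $(\phi_1,\phi_2)$ is uniform on $(\R/2\pi\mathbb Z)^2$, and $\phi_3=-\phi_1-\phi_2$. We have $\min p=-3/2$, and the first four moments of $p$ are $0,\frac32,\frac32,\frac{45}8$. Since
\[
\tilde\lambda(A)=\frac23\int_0^1Z''(tA)\,dt,
\]
the function $\tilde\lambda$ is positive, strictly convex and tends to infinity. It satisfies $\tilde\lambda(0)=1$ and $\tilde\lambda'(0)=-1/2$. On $[0,1/4]$ we have $\tilde\lambda''\leq\frac54e^{3/8}<2$. Hence $\lambda_*\in(0,1)$ and $A_*>1/4$.

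Let $c_0,c_1,c_2,c_3$ be the integrals of $e^{-Ap}$ against $1$, $\cos\phi_i$, $\cos2\phi_i$ and $\cos(\phi_i-\phi_j)$, $i\neq j$. By symmetry they do not depend on $i,j$. We have $Z'=-3c_1$, so $c_1=-\lambda A/2<0$. Since $\Pi_Ve^{-Ap}=2c_1p$, this gives \eqref{reduced}. Differentiating \eqref{reduced} in $x$ gives $\mathcal H\partial_lp=0$.

By parity, $\mathcal H+\lambda$ preserves the span of the cosines and the span of the sines. On the cosines its matrix has diagonal entries $c_0+c_2$ and off-diagonal entries $c_3+c_1$. On the sines these entries are $c_0-c_2$ and $c_3-c_1$. The combinations of sines whose coefficients sum to zero are exactly the derivatives of $p$. Hence $\lambda=c_0-c_2-c_3+c_1$. The remaining eigenvalues of $\mathcal H$ are then
\begin{align*}
&\tfrac23Z''(A)-\lambda=A\tilde\lambda'(A)&&\text{on }p,\\
&3(c_3-c_1)&&\text{on }\textstyle\sum_j\sin\phi_j,\\
&2(c_2-c_1)&&\text{on the combinations of cosines whose coefficients sum to zero}.
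\end{align*}
The first is positive because $A>A_*$.

For the other two, condition on $\phi_3=\phi\in(-\pi,\pi)$. Write $\phi_{1}=-\phi/2+\chi$ and $\phi_2=-\phi/2-\chi$, with $\chi$ uniform. Then $p=\cos\phi+r\cos\chi$, where $r=2\cos(\phi/2)$. In terms of the modified Bessel functions $I_l$,
\[
c_3=\frac1\pi\int_0^\pi e^{-A\cos\phi}I_2(Ar)\,d\phi>0>c_1 .
\]
So the second eigenvalue is positive. Similarly, changing variables from $\phi$ to $r$, with $\cos\phi=r^2/2-1$,
\[
c_2-c_1=\frac1\pi\int_0^2e^{A-Ar^2/2}I_0(Ar)(1-r^2)\sqrt{4-r^2}\,dr .
\]
Let $\iota(s)=e^{-s}I_0(s)$ and $\mathsf b(t)=(2+t)\sqrt{(1-t)(3+t)}$. Pairing $r=1-t$ with $r=1+t$ gives
\begin{equation}\label{pairing}
c_2-c_1=\frac{e^{3A/2}}\pi\int_0^1t\,e^{-At^2/2}\Big(\iota(A-At)\,\mathsf b(-t)-\iota(A+At)\,\mathsf b(t)\Big)dt .
\end{equation}
We show that the integrand is positive for $0<t<1$. On the one hand,
\[
\log\frac{\mathsf b(t)}{\mathsf b(-t)}=\sum_{l\text{ odd}}\big(2^{1-l}-1+3^{-l}\big)\frac{t^l}l\leq\frac t3 .
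\]
On the other hand, $\mathsf r=I_1/I_0=(\log I_0)'$ takes values in $(0,1)$ for $s>0$. It satisfies $1-\mathsf r/s-\mathsf r^2=\mathsf r'\geq0$, since $\log I_0$ is convex. Hence $1-\mathsf r\geq\mathsf r/(2s)$, which means $-(\log\iota)'=1-\mathsf r\geq1/(2s+1)$. By Jensen's inequality and $A>1/4$,
\[
\log\frac{\iota(A-At)}{\iota(A+At)}\geq\int_{A-At}^{A+At}\frac{ds}{2s+1}\geq\frac{2At}{2A+1}>\frac t3 .
\]
Thus \eqref{pairing} is positive.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:hex}}]
We first take $z=0$, so that $\bar J=wJ_1$. All limits are as $w\downarrow1$ and are uniform in $\lambda\in I$. By \eqref{param}, $y\to\infty$ and $\kappa=\kappa(y)\to0$.

\emph{Existence.} We look for $h_*=h_0+\sqrt\sigma\,\varphi/y$ with $\varphi$ bounded, so that $h_*>0$ for large $y$. Then
\[
F(h_*)=F(h_0)+\frac{\sqrt\sigma}y\big(\varphi+\kappa\,n_y(\varphi)\big),\qquad n_y(t)=\frac y{\kappa(y)}\Big(\mu\Big(y+\frac ty\Big)-\mu(y)\Big).
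\]
Since $\kappa(y)\sim ye^{-y^2/2}/\sqrt{2\pi}$, we have $n_y'(t)=-\kappa(y+t/y)/\kappa(y)\to-e^{-t}$ locally uniformly. Thus $n_y\to e^{-t}-1$ in $C^1_{\mathrm{loc}}$. Equation \eqref{stat} becomes
\begin{equation}\label{rescaled}
(1-\kappa\lambda)\varphi=J_1*\big(\varphi+\kappa\,n_y(\varphi)\big).
\end{equation}
Convolution with $J_1$ is the identity on $V$. So \eqref{rescaled} is equivalent to the system
\[
\lambda\Pi_V\varphi+\Pi_Vn_y(\varphi)=0,\qquad(1-\Pi_V)\Big((1-\kappa\lambda)\varphi-J_1*\big(\varphi+\kappa n_y(\varphi)\big)\Big)=0 .
\]
We consider it in the space of even continuous functions invariant under the periods of $p$. At $y=\infty$ it is solved by $\varphi=Ap$, by \eqref{reduced}. The derivative there is block triangular. Its diagonal blocks are $-\mathcal H$ on the cosines and $1-J_1*$ on the complement of $V$. The first is invertible by Lemma \ref{lem:hex}, and the second by (H) and the Fredholm alternative. The implicit function theorem gives solutions $\varphi\to Ap$, depending continuously on $\lambda$. By \eqref{rescaled} the convergence holds in $C^2$, so $h_*$ is a pattern.

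\emph{Stability.} We have $F'(h_*)=1+\kappa n_y'(\varphi)>0$. The operator $1-\mathcal J$ is obtained by multiplying
\[
\frac1{F'(h_*)}-J*\;=\;(1-J_1*)+\kappa\big(e^{-Ap}-\lambda J_1*\big)+o(\kappa)
\]
on both sides by $\sqrt{F'(h_*)}$. The remainder is in operator norm on $L^2(Q)$. By (H), $1-J_1*$ vanishes on $V$ and is bounded below by a positive constant on $V^\perp$. By first-order perturbation theory, the displayed operator has six eigenvalues $\kappa(\zeta_j+o(1))$, where $\zeta_j$ are the eigenvalues of $\mathcal H$. The rest of its spectrum is positive and bounded away from zero. By Lemma \ref{lem:hex}, four of the six eigenvalues are positive. The other two are exactly zero, since the kernel contains $\partial_1F(h_*)$ and $\partial_2F(h_*)$. Hence $h_*$ is stable.

\emph{Small shifts.} Now fix $w$. The linearization $1-J*(F'(h_*)\,\cdot)$ of \eqref{stat} has kernel spanned by the odd functions $\partial_lh_*$. It is therefore invertible on our space of even functions. So the solution continues to small $z$, continuously in every $C^l$ norm and uniformly in $\lambda\in I$. The third eigenvalue of $\mathcal J$ stays below $1$ by continuity, and $1$ remains an eigenvalue of multiplicity at least two. The pattern thus stays stable.

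\emph{The gain.} Since $\frac14\sum_\beta\beta=0$ and $\frac14\sum_\beta\beta\otimes\beta=\frac12\mathrm{Id}$, a Taylor expansion of $q^\beta$ in \eqref{gain} gives
\[
\lim_{z\to0}\frac2z\,G=-\Gamma^{-1}\int_QF'(h_*)\,\nabla^2h_*\,dx,
\]
with the right-hand side evaluated at $z=0$. Let $S=\sum_jk_j\otimes k_j$, which is positive definite. Using $\int\nabla^2h_*=0$ and $c_1=-\lambda A/2$, we get
\[
-\int_QF'(h_*)\nabla^2h_*\,dx=\frac{\kappa\sqrt\sigma}y\Big(A\int_Qe^{-Ap}\,\nabla^2p\,dx+o(1)\Big)=\frac{\kappa\sqrt\sigma}y\Big(\frac{\lambda A^2}2S+o(1)\Big).
\]
By \eqref{psi} and Jensen's inequality, $m'(a)^2\leq\int\psi_a^2\pi_a\leq1$. Since $m'(a_*)=F'(h_*)\to1$, it follows that $\Gamma=\sigma y^{-2}\big(\frac12A^2S+o(1)\big)$. Finally $\kappa\lambda\sim w-1$, so
\[
\lim_{z\to0}\frac2z\,G=\frac{(w-1)y}{\sqrt\sigma}\big(\mathrm{Id}+o(1)\big).
\]
Choosing first $w$ and then $z_0$ gives both estimates of the theorem.

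\emph{The homogeneous state.} Here the top eigenvalue of $\mathcal J$ is
\[
\frac{1-\kappa}{1-\kappa\lambda}\,\max_k\Big(\hat J_1(k)\,\frac14\sum_\beta\cos(zk\cdot\beta)\Big).
\]
Only finitely many $k$ have $\hat J_1(k)<-1$, and for these the cosine factor is positive when $z$ is small. So the maximum is at most $1$ for small $z$, and it tends to $1$ as $z\to0$. The top eigenvalue is therefore smaller than $1$ if $\lambda<1$. After decreasing $z_0$, it is larger than $1$ if $\lambda\geq1+\varepsilon$. Proposition \ref{prop:linear}(i) concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} Z. Agathe-Nerine. Stability of wandering bumps for Hawkes processes interacting on the circle. arXiv:2307.05982.

\bibitem{BGP} L. Bertini, G. Giacomin and C. Poquet. Synchronization and random long time dynamics for mean-field plane rotators. \emph{Probab. Theory Related Fields} 160, 2014.

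\bibitem{BF09} Y. Burak and I. R. Fiete. Accurate path integration in continuous attractor network models of grid cells. \emph{PLoS Comput. Biol.} 5, 2009.

\bibitem{BF12} Y. Burak and I. R. Fiete. Fundamental limits on persistent activity in networks of noisy neurons. \emph{Proc. Natl. Acad. Sci. USA} 109, 2012.

\bibitem{CCS} J. A. Carrillo, A. Clini and S. Solem. The mean field limit of stochastic differential equation systems modelling grid cells. arXiv:2112.06213.

\bibitem{CHS} J. A. Carrillo, H. Holden and S. Solem. Noise-driven bifurcations in a neural field system modelling networks of grid cells. arXiv:2109.07936.

\bibitem{CR} J. A. Carrillo and P. Roux. Nonlinear partial differential equations in neuroscience: from modelling to mathematical theory. arXiv:2501.06015.

\bibitem{CRS1} J. A. Carrillo, P. Roux and S. Solem. Noise-driven bifurcations in a nonlinear Fokker--Planck system describing stochastic neural fields. arXiv:2205.11968.

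\bibitem{CRS2} J. A. Carrillo, P. Roux and S. Solem. Well-posedness and stability of a stochastic neural field in the form of a partial differential equation. arXiv:2307.08077.

\bibitem{CC} S. Chan-ashing and Q. Cormier. Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria. arXiv:2610.13655.

\bibitem{Clini} A. Clini. On the fluctuations of an SDE system modelling grid cells. arXiv:2302.05764.

\bibitem{Cormier} Q. Cormier. On the stability of the invariant probability measures of McKean--Vlasov equations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 2025.

\bibitem{Couey} J. J. Couey et al. Recurrent inhibitory circuitry as a mechanism for grid formation. \emph{Nat. Neurosci.} 16, 2013.

\bibitem{DZ} G. Da Prato and J. Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, second edition, 2014.

\bibitem{Dordek} Y. Dordek, D. Soudry, R. Meir and D. Derdikman. Extracting grid cell characteristics from place cell inputs using non-negative principal component analysis. \emph{eLife} 5, 2016.

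\bibitem{EN} K.-J. Engel and R. Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{EC} G. B. Ermentrout and J. D. Cowan. A mathematical theory of visual hallucination patterns. \emph{Biol. Cybernet.} 34, 1979.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{GPS} G. Giacomin, C. Poquet and A. Shapira. Small noise and long time phase diffusion in stochastic limit cycle oscillators. \emph{J. Differential Equations} 264, 2018.

\bibitem{Hafting} T. Hafting, M. Fyhn, S. Molden, M.-B. Moser and E. I. Moser. Microstructure of a spatial map in the entorhinal cortex. \emph{Nature} 436, 2005.

\bibitem{KE} Z. P. Kilpatrick and B. Ermentrout. Wandering bumps in stochastic neural fields. \emph{SIAM J. Appl. Dyn. Syst.} 12, 2013.

\bibitem{LP} E. Lu\c con and C. Poquet. Periodicity and longtime diffusion for mean field systems in $\R^d$. arXiv preprint, 2021.

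\bibitem{PK} D. B. Poll and Z. P. Kilpatrick. Velocity integration in a multilayer neural field model of spatial working memory. arXiv:1611.02116.

\end{thebibliography}

\end{document}
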